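\documentclass[9pt,journal,final]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage[linesnumbered,ruled,vlined,algo2e]{algorithm2e}

\newcommand{\diag}{\mathrm{diag}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bt}{\boldsymbol{\beta}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{asmp}{\bf Assumption}
\newtheorem{cor}[thm]{\bf Corollary}
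\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}

\begin{document}
\title{Committing to Direct Followers Before a Competing Leader Enters the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies a leader that must connect to $M$ agents of a network (its direct followers) before a competitor, having seen this choice, connects to $K$ other agents. We determine exactly how much influence the first leader can be sure to keep. In every weighted undirected network, and more generally in every reversible one, a single choice of $M$ followers limits any competitor that is not more trusted to a share $K/(M+1)$ of the steady state opinion, for all $K$ at once. The bound cannot be improved for any $K\le M+1$. The best guarantee obtainable from earlier work, through results on committee selection, is about $4.91K/M$ for large $M$. The proof is based on an identity that expresses the competitor's share through the changes of an explicit resistance potential under single swaps, so that every local minimizer of the potential meets the bound. Reversibility is also necessary: on every other directed network the guarantee fails for some trust levels, and in the worst case it fails by a factor of at least two. This loss disappears when the links can be divided.
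\end{abstract}

\section{Introduction}

Mai and Abed \cite{MaiAbed} ask how a leader $T$ should select $K$ direct followers when a competing leader $Q$ has already selected its own and that selection is known. This paper takes the side of $Q$. It has $M$ links to place, and it knows that $T$ will then reply optimally. If influence were proportional to the number of links, a competitor with one link would obtain the share $1/(M+1)$. But $T$ moves second and can look for the weakest point of $Q$'s selection. How much can this advantage be worth, and how should $Q$ choose? We obtain the following answers.
\begin{itemize}
\item \emph{The exact worst case value in undirected networks.} Whatever the size, topology and weights of the network, $Q$ can hold $T$ to the share $K/(M+1)$, provided that no agent trusts $T$ more than $Q$. Thus a competitor with one link gets no more than its proportional share. Weighted paths show that the bound is sharp for all $K\le M+1$. In particular, $2K-1$ links always suffice, and are sometimes needed, to keep half of the network against $K$ links.

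\item \emph{A selection rule that attains this value.} It is enough that no single swap improves an explicit potential built from effective resistances. The rule uses neither the budget of $T$ nor the agents' trust in $T$.

\item \emph{A characterization of the networks with this property.} A strongly connected directed network admits the guarantee for all trust levels if and only if it is reversible. On a directed torus, one link can capture a share arbitrarily close to $2/(M+1)$. In the continuous relaxation, the value is exactly $K/(K+M)$ on every directed network.
\end{itemize}

Work on follower selection and stubborn agent placement mostly concerns the best reply to a fixed opponent (e.g., \cite{Yildiz,Gionis,MaiAbed,Yi,Boyd}), where supermodularity leads to approximation algorithms. The problem here is a minimum over $Q$'s selections of a maximum over $T$'s replies, and we seek an absolute bound on its value. Supermodularity reduces it to replies with one link but says nothing about how to protect against all such replies together. That remaining question is an instance of a well studied problem in voting theory, for which the bound $1/(M+1)$ is false in general \cite{Elkind,Six}.

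Section~\ref{secForm} states the problem and discusses earlier results. Section~\ref{secPot} contains the main theorem, its sharpness and a swapping algorithm. Directed networks are treated in Section~\ref{secDir}, and a small example is worked out in Section~\ref{secEx}.

\textit{Notation and terminology:} Bold letters denote vectors, $\e_i$ is the $i$th unit vector, and $\1$ is the vector of ones. Inequalities between vectors or matrices are entrywise, $\diamond$ is the entrywise product, and $A^\dagger$ is the Moore--Penrose inverse of $A$. Calligraphic letters denote sets or multisets. Cardinalities of multisets, and sums over their elements or over pairs of their elements, are taken with multiplicity. For a vector $\bt$ and a multiset $\cL$ of indices, $\bt_{\cL}:=\sum_{v\in\cL}\beta_v\e_v$.

\section{Problem Formulation and Related Work}\label{secForm}

\subsection{Opinion Dynamics Model and Assumptions}
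We use the model of \cite{MaiAbed}. The agents form the set $\cV=\{1,\ldots,N\}$, $N\ge2$, and agent $i$ gives weight $w_{ij}\ge0$ to agent $j$. Let $W=[w_{ij}]$ and $L=\diag(W\1)-W$. A link from $T$ to agent $i$ carries the trust level $\alpha_i$, and a link from $Q$ carries $\beta_i$. If $\cK$ and $\cL$ are the direct followers of $T$ and $Q$, the opinions evolve as
\begin{equation}\label{eqModel}
x_i(t+1)=\frac{[\ba_{\cK}]_iT+[\bt_{\cL}]_iQ+\sum_jw_{ij}x_j(t)}{[\ba_{\cK}]_i+[\bt_{\cL}]_i+\sum_jw_{ij}},
\end{equation}
where $T$ and $Q$ also stand for the leaders' constant opinions. The next two assumptions are in force unless stated otherwise.

\begin{asmp}\label{asGraph}
The graph with edges $\{(i,j):w_{ij}>0\}$ is strongly connected.
\end{asmp}

\begin{asmp}\label{asTrust}
The trust levels are finite, $\0\le\ba\le\bt$, and $\cV_\beta:=\{i:\beta_i>0\}$ has at least $M\ge1$ elements.
\end{asmp}

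Some comparison of $\ba$ with $\bt$ is clearly needed for $Q$ to keep any influence. A more trusted competitor is covered by Corollary~\ref{corLambda}, and infinite trust by Corollary~\ref{corChain}.

When $\bt_{\cL}\ne\0$, the opinions converge to $T\hh+Q(\1-\hh)$, where
\begin{equation}\label{eqH}
\hh=\big(L+\diag(\ba_{\cK}+\bt_{\cL})\big)^{-1}\ba_{\cK},\qquad \0\le\hh\le\1;
\end{equation}
see \cite[Sec.~II]{MaiAbed}. Given a preference vector $\bb\ge\0$ with $\1\T\bb=1$, the \emph{share} of $T$ is
$$Z(\cK,\cL):=\bb\T\hh .$$
For fixed $\cL$, the share $1-Z$ of $Q$ is the cost that $T$ minimizes in problem (P2) of \cite{MaiAbed}.

By Assumption~\ref{asGraph}, there is a positive vector $\boldsymbol\pi$ with $\boldsymbol\pi\T L=\0\T$. The network is \emph{reversible} if $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j$. Every weighted undirected network is reversible, with $\boldsymbol\pi=\1$. Multiplying $\alpha_i$, $\beta_i$ and the $i$th row of $W$ by $\pi_i$ changes neither \eqref{eqModel} nor the assumptions. We always suppose that this has been done. Then
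\begin{equation}\label{eqBal}
L\1=L\T\1=\0,
\end{equation}
and the network is reversible if and only if $L=L\T$.

\subsection{Influence Optimization for the Leader That Moves First}
We call $\cL$ a \emph{commitment} and $\cK$ a \emph{reply}. In our main formulation, an agent taken by $Q$ is no longer available to $T$, as in \cite{Yildiz,Yi} and in the numerical example of \cite{MaiAbed}:
$$\textrm{(C1)}\qquad Z^*=\min_{\cL\subseteq\cV_\beta,\,|\cL|=M}\ \ \max_{\cK\subseteq\cV\setminus\cL,\,|\cK|\le K}Z(\cK,\cL).$$
In the second formulation, (C2), the reply is unrestricted and links may be repeated. That is, $\cL$ is any multiset of $M$ elements of $\cV_\beta$, and $\cK$ is any multiset of at most $K$ agents. Its value is also denoted by $Z^*$. Statements that name neither problem apply to both.

\begin{rem}\emph{(On the two formulations)}
If $T$ could share the followers of $Q$ while $Q$ could not repeat a link, no bound below $1/2$ would be possible for any $M$. For $\bb=\e_1$ and large $\alpha_1=\beta_1$, leader $T$ would simply connect to agent $1$.
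\end{rem}

We will use the standard random walk description of \eqref{eqH}. A walker starts at an agent drawn from $\bb$ and jumps from $i$ to $j$ at rate $w_{ij}$ in continuous time. Each link has an independent exponential threshold of mean one. The link \emph{rings} when its trust level, multiplied by the total time that the walker has spent at its agent, reaches the threshold.

\begin{lem}\label{lemRace}\emph{(Race between links)}
Let $\bt_{\cL}\neq\0$. Then $Z(\cK,\cL)$ is the probability that the first link to ring belongs to $T$. It is nondecreasing in $\ba$, and
\begin{equation}\label{eqSub}
\textstyle Z(\cK,\cL)\le\sum_{v\in\cK}Z(\{v\},\cL).
\end{equation}
\end{lem}
\begin{proof}
Let $h_i$ be this probability for a walker started at $i$. Conditioning on the first jump or ring gives $([\ba_{\cK}+\bt_{\cL}]_i+\sum_jw_{ij})h_i=[\ba_{\cK}]_i+\sum_jw_{ij}h_j$, which is \eqref{eqH}. Increasing $\ba$ makes the links of $T$ ring earlier. Finally, $T$ wins exactly when one of its links rings before all links of $Q$, so \eqref{eqSub} is a union bound.
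\end{proof}

Inequality \eqref{eqSub} is also a consequence of the supermodularity established in \cite{MaiAbed}.

\subsection{Comparison to Previous Work}

\subsubsection{Competing leaders}
The inner maximization in (C1) is studied in \cite{Yildiz,MaiAbed,Yi,Boyd}. Grabisch \emph{et al.} \cite{Grabisch} analyze the simultaneous game in which each leader forms one link, and they show that the existence of a pure equilibrium depends on the network. Yi \emph{et al.} \cite[Sec.~IV]{Yi} give closed formulas for the shares when each leader has one link, which in undirected networks involve information centrality. The case $M=1$ of our main theorem can be read from these formulas. Continuous allocations of influence are studied in \cite{Romero}. We know of no bound in this literature on the value of (C1) or (C2) that holds for general $M$ and general topologies.

\subsubsection{Committee selection}
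The strongest applicable results come from voting theory. Given a population of rankings of some candidates, a committee is \emph{$\delta$-undominated} if each outside candidate is placed above the whole committee in at most a fraction $\delta$ of the rankings \cite{Elkind}; see also the notion of local stability in \cite{Aziz}. Give every agent of $\cV_\beta$ a link with trust $\beta_i$, and rank the agents by their ringing times. By Lemma~\ref{lemRace}, a $\delta$-undominated committee for these rankings is a commitment that concedes at most $K\delta$ in (C1).

For arbitrary rankings and committees of size $M$, the attainable $\delta$ has been lowered from $16/M$ \cite{Jiang} to $9.83/M$ \cite{Six} and then to $4.911/M$ (see \cite[Sec.~3]{Expo}, which builds on \cite{Song}). For small $M$, the bound $\min_{t\in[0,1]}\{t+(1-t)^M\}$ of \cite{Song} is better. It equals $0.75$ for $M=2$ and about $0.615$ for $M=3$. No result for arbitrary rankings can go below $2/(M+1)$ \cite[App.~B]{Six}. A lottery over committees achieves $1/(M+1)$ in expectation \cite{Cheng,Jiang}, but only against an opponent who does not see the outcome. Exactly stable committees are known for one-dimensional preferences, such as single-peaked ones, where they are given by quantiles \cite{Pier}.

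\subsubsection{Our Contributions}
For the rankings generated by a reversible network we obtain the optimal constant $\delta=1/(M+1)$, which is $1/3$ for $M=2$ and $1/4$ for $M=3$. This is half of the lower bound for general rankings, and no one-dimensional structure is assumed. The proofs in \cite{Jiang,Six,Song,Expo} sample from a fractional equilibrium, whereas ours minimizes a potential over the commitments themselves. The potential resembles the energy of weighted Fekete points \cite{Saff}, and sums of pairwise resistances also appear in the analysis of the $k$-server problem in \cite{CDRS}. The new ingredient is Lemma~\ref{lemId}, which ties the potential to the share of the competitor exactly.

We leave two questions open. The worst case constant for general directed networks is only located between $2/(M+1)$ and $4.911/M$. Also, our running time bound is polynomial in the ratio of the edge weights rather than in its logarithm.

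\section{Potential Function Approach}\label{secPot}
Throughout this section the network is reversible, so $L=L\T$.

\subsection{A Swapping Identity}
Let $R=[R_{ij}]$ be the matrix of effective resistances \cite{Klein},
\begin{equation}\label{eqR}
R_{ij}=L^\dagger_{ii}+L^\dagger_{jj}-2L^\dagger_{ij}\ge0,
\end{equation}
and let $r_i=\sum_jR_{ij}b_j$. For a multiset $\cU$ of elements of $\cV_\beta$, define
\begin{equation}\label{eqPsi}
\Psi(\cU)=\sum_{v\in\cU}\Big((M+1)r_v+\frac{2}{\beta_v}\Big)-\sum_{\{u,v\}\subseteq\cU}R_{uv},
\end{equation}
where the last sum is over unordered pairs. The factor $M+1$ is fixed and does not vary with $|\cU|$. The potential is small when the followers are central, trusting and far from one another.

Suppose that $T$ connects to an agent $v_0$. Leader $Q$ could have used $v_0$ in place of any one of its $M$ followers. The next lemma shows that $T$ exceeds its proportional share only if one of these replacements lowers $\Psi$.

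\begin{lem}\label{lemId}\emph{(Swapping identity)}
Let $\ba=\bt$, and let $v_0,\ldots,v_M\in\cV_\beta$, not necessarily distinct. Let $\cL=\{v_1,\ldots,v_M\}$, and let $\cL_k$ be obtained from $\cL$ by replacing $v_k$ with $v_0$. Then
\begin{equation}\label{eqId}
(M+1)Z(\{v_0\},\cL)-1=\frac12\sum_{k=1}^Mc_k\big(\Psi(\cL)-\Psi(\cL_k)\big),
\end{equation}
where $c_k=\beta_{v_k}h_{v_k}\ge0$ and $\hh$ is given by \eqref{eqH} with $\cK=\{v_0\}$. Moreover, $\sum_{k:\,v_k\ne v_0}c_k\le L_{v_0v_0}$.
\end{lem}
\begin{proof}
Write $Z=\bb\T\hh$ and $c_0=\beta_{v_0}(1-h_{v_0})$. Equation \eqref{eqH} says that $L\hh=c_0\e_{v_0}-\sum_{k\ge1}c_k\e_{v_k}$. The entries of $L\hh$ sum to zero by \eqref{eqBal}. Hence
\begin{equation}\label{eqCur}
\textstyle c_0=\sum_{k\ge1}c_k,\qquad L\hh=\sum_{k\ge1}c_k(\e_{v_0}-\e_{v_k}).
\end{equation}
In particular $\sum_{k:\,v_k\ne v_0}c_k=[L\hh]_{v_0}$, which is at most $L_{v_0v_0}$ because $\0\le\hh\le\1$.

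Now let
$$\textstyle \bn=(M+1)\bb-\sum_{k=0}^M\e_{v_k},\qquad \pp=R\bn .$$
We compute $\bn\T\hh$ in two ways. Since $\1\T\bn=0$, it follows from \eqref{eqR} that $\pp+2L^\dagger\bn$ is a multiple of $\1$, and so $L\pp=-2\bn$. By the symmetry of $L$ and \eqref{eqCur},
\begin{equation}\label{eqWay1}
\bn\T\hh=-\frac12\pp\T L\hh=\frac12\sum_{k\ge1}c_k(p_{v_k}-p_{v_0}).
\end{equation}
On the other hand, $h_{v_0}=1-c_0/\beta_{v_0}$ and $h_{v_k}=c_k/\beta_{v_k}$ for $k\ge1$. Using the first part of \eqref{eqCur}, we get
\begin{equation}\label{eqWay2}
\bn\T\hh=(M+1)Z-1-\sum_{k\ge1}c_k\Big(\frac1{\beta_{v_k}}-\frac1{\beta_{v_0}}\Big).
\end{equation}
With $q_k:=p_{v_k}+2/\beta_{v_k}$, equations \eqref{eqWay1} and \eqref{eqWay2} give
$$\textstyle (M+1)Z-1=\frac12\sum_{k\ge1}c_k(q_k-q_0).$$
Finally, let $\cU=\{v_0,\ldots,v_M\}$ and $\cL_0=\cL$, so that $\cL_k$ is $\cU$ with $v_k$ deleted for every $k\ge0$. Then
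$$q_k=(M+1)r_{v_k}+\frac2{\beta_{v_k}}-\sum_{l=0}^MR_{v_kv_l}=\Psi(\cU)-\Psi(\cL_k).$$
Therefore $q_k-q_0=\Psi(\cL)-\Psi(\cL_k)$, which proves \eqref{eqId}.
\end{proof}

\subsection{The Guarantee and Its Sharpness}
A \emph{swap} replaces one element of $\cL$ by an agent of $\cV_\beta$, which in (C1) must lie outside $\cL$. A commitment is \emph{swap-stable} if no swap decreases $\Psi$. There are finitely many commitments, and any one that minimizes $\Psi$ is swap-stable.

\begin{thm}\label{thmMain}\emph{(Guarantee for the first mover)}
In a reversible network, every swap-stable commitment $\cL$ satisfies
$$Z(\cK,\cL)\le\frac{|\cK|}{M+1}$$
for every reply $\cK$ and every $\ba\le\bt$. In particular, $Z^*\le K/(M+1)$.
\end{thm}
\begin{proof}
By Lemma~\ref{lemRace}, it suffices to consider $\ba=\bt$ and a reply $\cK=\{v_0\}$. If $\beta_{v_0}=0$, the share is zero. Otherwise each $\cL_k$ in Lemma~\ref{lemId} arises from $\cL$ by a swap. (In (C1) this uses $v_0\notin\cL$.) Thus every term on the right side of \eqref{eqId} is nonpositive.
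\end{proof}

One might expect the union bound \eqref{eqSub} to be wasteful, and the true worst case to be the proportional share $K/(K+M)$. It is not.

\begin{thm}\label{thmSharp}\emph{(Exact worst case value)}
For all $K,M\ge1$, the supremum of $Z^*$ over reversible networks, preference vectors and trust levels is $\min\{1,K/(M+1)\}$. It is approached by weighted paths with uniform $\bb$ and uniform $\ba=\bt$.
\end{thm}

The proof is in Appendix~\ref{apSharp}. We next remove the condition $\ba\le\bt$. The commitment does not need to change.

\begin{cor}\label{corLambda}\emph{(A more trusted competitor)}
Suppose only that $\ba\le\lambda\bt$ for some $\lambda\ge1$. Then every swap-stable commitment satisfies $Z(\cK,\cL)\le\lambda|\cK|/(M+\lambda)$ for every reply. For $K=1$, no smaller bound on $Z^*$ holds in all reversible networks.
\end{cor}
\begin{proof}
Fix a reply $\{v\}$ with $v\in\cV_\beta$, and let $\zeta(a)$ be its share when $\alpha_v=a>0$. Let $P=(L+\diag(\bt_{\cL}))^{-1}$ and $u=\bb\T P\e_v>0$. A rank-one update gives $\zeta(a)=au/(1+aP_{vv})$. Since $\zeta(a)\le1$ for all $a$, we have $P_{vv}\ge u$. Therefore
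$$\frac1{\zeta(\lambda\beta_v)}-1=\frac1{\lambda\beta_vu}+\frac{P_{vv}-u}{u}\ge\frac1\lambda\Big(\frac1{\zeta(\beta_v)}-1\Big)\ge\frac M\lambda$$
by Theorem~\ref{thmMain}. The bound now follows from Lemma~\ref{lemRace}.

For the last claim, take any undirected network with $N>M$, let $\bt=t\1$ and $\ba=\lambda t\1$, and let $t\to0$. For each commitment and each reply with one link, $L\hh\to\0$, so every limit point of $\hh$ has the form $\eta\1$. Dividing $\1\T L\hh=0$ by $t$ gives $\lambda(1-\eta)=M\eta$ in the limit. Hence $\eta=\lambda/(M+\lambda)$.
\end{proof}

Letting the trust levels grow gives the case of stubborn agents \cite{Yildiz}, which is a statement about Markov chains alone.

\begin{cor}\label{corChain}\emph{(Stubborn followers)}
Consider a finite irreducible reversible Markov chain with any initial distribution, and a set $\cA$ of at least $M$ states. There is a set $\cL\subseteq\cA$ of $M$ states such that each state of $\cA\setminus\cL$ is visited before $\cL$ with probability at most $1/(M+1)$.
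\end{cor}
\begin{proof}
Let $w_{ij}$ be the stationary flow from $i$ to $j$, and let $\bb$ be the initial distribution. The order in which the walker first visits the states then has the same law as for the chain. Put $\alpha_i=\beta_i=t$ on $\cA$ and $\alpha_i=\beta_i=0$ elsewhere. The trust terms of $\Psi(\cL)$ add up to $2M/t$ for every commitment, so a minimizer $\cL$ in (C1) can be chosen independently of $t$. By Lemma~\ref{lemRace}, $Z(\{v\},\cL)$ tends to the probability in question as $t\to\infty$. Now apply Theorem~\ref{thmMain}.
\end{proof}

\subsection{Swapping Algorithm and Ratio Bounds}
Algorithm~\ref{algSwap} uses the same moves as the greedy swapping method of \cite{MaiAbed}, but it evaluates them with $\Psi$. It never computes a reply of $T$. Let $d=\max_iL_{ii}$ and $\bar R=\max_{i,j}R_{ij}$.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
Init: $\cL\gets$ a commitment minimizing $\sum_{v\in\cL}1/\beta_v$\;
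\While{some swap decreases $\Psi(\cL)$ by more than $2\varepsilon/d$}{
apply such a swap to $\cL$\;}
Return: $\cL$
\caption{\emph{Potential Swapping} with tolerance $\varepsilon>0$}\label{algSwap}
\end{algorithm2e}

\begin{thm}\label{thmAlg}\emph{(Properties of Alg.~\ref{algSwap})}
\begin{itemize}
\item[(i)] The algorithm makes at most $M^2d\bar R/\varepsilon$ swaps.
\item[(ii)] Its output satisfies $Z(\cK,\cL)\le(1+\varepsilon)|\cK|/(M+1)$ for every reply $\cK$.
\item[(iii)] In (C2) with $\ba=\bt$ and $K\le M$, its output concedes at most $(1+\varepsilon)\frac{2M}{M+1}Z^*$.
\end{itemize}
\end{thm}
\begin{proof}
(i) The trust terms of $\Psi$ are smallest at the initial commitment. The terms containing $r_v$ have a sum in $[0,M(M+1)\bar R]$, and the pair terms have a sum in $[-\binom M2\bar R,0]$. The total decrease of $\Psi$ is thus at most $2M^2\bar R$, and each swap accounts for more than $2\varepsilon/d$.

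(ii) As before, we may take $\ba=\bt$ and $\cK=\{v_0\}\subseteq\cV_\beta$. The terms of \eqref{eqId} with $v_k=v_0$ vanish. In the others $\Psi(\cL)-\Psi(\cL_k)\le2\varepsilon/d$, and the coefficients $c_k$ sum to at most $d$. So the right side of \eqref{eqId} is at most $\varepsilon$.

(iii) By (ii), it suffices to show that $Z^*\ge K/(2M)$. Given any commitment, consider the race among its $M$ links, and select the $K$ links most likely to ring first. One of them does so with probability at least $K/M$. Let $T$ duplicate these links. With probability at least $K/M$, the winner of the enlarged race is a selected link or a duplicate. By symmetry the two cases are equally likely.
\end{proof}

\begin{rem}\emph{(Complexity of Alg.~\ref{algSwap})}
Computing $R$ takes $O(N^3)$ operations. For $i\in\cV_\beta$, keep the score $\sigma_i=(M+1)r_i+2/\beta_i-\sum_{v\in\cL}R_{iv}$. Replacing $v$ by $i$ lowers $\Psi$ by $\sigma_v-\sigma_i-R_{iv}$. Hence an iteration takes $O(MN)$ operations and no further matrix inversion. If the positive off-diagonal weights lie in $[w_{\min},w_{\max}]$, then $d\le Nw_{\max}$ and $\bar R\le N/w_{\min}$. The running time is therefore polynomial in $N$, $M$, $1/\varepsilon$ and $w_{\max}/w_{\min}$, uniformly in $\bb$ and $\bt$.
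\end{rem}

\section{Directed Networks}\label{secDir}
We now drop reversibility and keep the normalization \eqref{eqBal}.

\subsection{Necessity of Reversibility}
The symmetry of $L$ was used in \eqref{eqWay1}. The next result shows that no weaker condition on the network suffices. It is similar in spirit to the link between reversibility and hitting times around cycles \cite{CTW}.

\begin{thm}\label{thmChar}\emph{(Characterization)}
Fix $W$ and $\bb$. The following are equivalent.
\begin{itemize}
\item[(i)] The network is reversible.
\item[(ii)] $Z^*\le K/(M+1)$ for all $K$, $M$, $\ba$, $\bt$ satisfying Assumption~\ref{asTrust}.
\item[(iii)] $Z^*\le1/2$ for $K=M=1$ and all positive $\ba=\bt$.
\end{itemize}
\end{thm}
\begin{proof}
Theorem~\ref{thmMain} shows that (i) implies (ii), and (iii) is a special case of (ii). Suppose that (i) fails, and let $G=L^\dagger$. Since $L$ has rank $N-1$, \eqref{eqBal} gives $GL=I-\1\1\T/N$ and $G\1=G\T\1=\0$. Also $G\ne G\T$, because $L=G^\dagger$.

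Let $\ba=\bt$ be positive, $\cK=\{i\}$ and $\cL=\{j\}$ with $i\ne j$. As in \eqref{eqCur}, we have $L\hh=c(\e_i-\e_j)$ with $c=\beta_i(1-h_i)=\beta_jh_j\ge0$. If $c$ were zero, $\hh$ would be constant with $h_i=1$ and $h_j=0$. So $c>0$. The vector $\hh-cG(\e_i-\e_j)$ is a multiple of $\1$, and $\bn=2\bb-\e_i-\e_j$ is orthogonal to $\1$. Thus (cf.\ \cite[Sec.~IV]{Yi})
\begin{align}
2Z(\{i\},\{j\})-1&=\bn\T\hh+h_i+h_j-1\nonumber\\
&=c\big(\bn\T G(\e_i-\e_j)-1/\beta_i+1/\beta_j\big)\nonumber\\
&=c\,(g_i-g_j+A_{ij}),\label{eqPair}
\end{align}
where $A=G-G\T$ and $g_i=2[G\T\bb]_i-G_{ii}-1/\beta_i$.

Let $\cA\ne\varnothing$ be the set of indices of the nonzero columns of $A$. For a large constant $C$, there is a positive $\bt$ for which $g_i=-C$ on $\cA$ and $g_i=-C-1$ off $\cA$. With this $\bt$, consider any commitment $\{j\}$. If $j\notin\cA$, then \eqref{eqPair} equals $c$ for every $i\in\cA$. If $j\in\cA$, then column $j$ of $A$ is nonzero and sums to zero, so $A_{ij}>0$ for some $i\neq j$. As $A_{ji}\ne0$, we have $i\in\cA$, and \eqref{eqPair} is again positive. Hence $Z^*>1/2$, and (iii) fails.
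\end{proof}

\subsection{Worst Case Bounds}
The loss in directed networks is not confined to $M=1$, but it is at most a constant factor.

\begin{thm}\label{thmDir}\emph{(General directed networks)}
Let $\delta_M$ be the supremum of the value of (C1) with $K=1$, over all strongly connected networks, preference vectors and trust levels. Then
$$\frac2{M+1}\le\delta_M\le\frac{4.911}M .$$
\end{thm}

The proof is in Appendix~\ref{apDir}. The upper bound is a direct translation of the result in \cite{Expo}. For the lower bound, we realize the product of cyclic elections from \cite{Elkind} and \cite[App.~B]{Six} by a directed torus. That network is balanced and vertex transitive, so these two properties are no substitute for reversibility.

\subsection{Continuous Relaxation}
The loss in Theorems~\ref{thmChar} and~\ref{thmDir} is due entirely to the indivisibility of links. Let $\ba=\bt$, and relax (C2) in the manner of \cite[Sec.~III]{MaiAbed}. Leaders $T$ and $Q$ choose vectors $\sv,\y\ge\0$ supported on $\cV_\beta$, with $\1\T\sv=K$ and $\1\T\y=M$, and the share of $T$ is
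$$\tilde Z(\sv,\y)=\bb\T\big(L+\diag(\bt\diamond(\sv+\y))\big)^{-1}(\bt\diamond\sv).$$
With $n=K+M$, consider the linear program
\begin{equation}\label{eqLP}
\textstyle\max_{\uu}\ \{\1\T\uu\ |\ L\T\uu\le\bb,\ \ \bt\diamond\uu\le\1/n\}.
\end{equation}
It is a discrete obstacle problem, of the kind that describes the divisible sandpile \cite{Levine}.

\begin{thm}\label{thmRelax}\emph{(Value of the relaxation)}
In every strongly connected network, \eqref{eqLP} has an optimal solution $\uu$. With $\z=\bb-L\T\uu$, the pair $(K\z,M\z)$ is feasible, and for all feasible $\sv$ and $\y$,
$$\tilde Z(\sv,M\z)\le\frac K{K+M}\le\tilde Z(K\z,\y).$$
\end{thm}
\begin{proof}
The vector $\0$ is feasible for \eqref{eqLP}. Every feasible $\uu$ satisfies $(L+\diag(\bt))\T\uu\le\bb+\1/n$, so the program is bounded by Lemma~\ref{lemMA} in Appendix~\ref{apKnown}. At an optimal $\uu$, the two constraints with index $i$ cannot both be slack. Otherwise $u_i$ could be increased, as the off-diagonal entries of $L$ are nonpositive. Thus $\z\ge\0$, and $z_i>0$ implies $\beta_iu_i=1/n$. Also $\1\T\z=1$, since $L\1=\0$. So $(K\z,M\z)$ is feasible.

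Let $Y=L+\diag(n\bt\diamond\z)$. Then $Y\T\uu=L\T\uu+\z=\bb$ and $Y^{-1}(\bt\diamond\z)=\1/n$. By Lemma~\ref{lemMA}, the function
\begin{align*}
f(\sv)&:=1-\tilde Z(\sv,M\z)\\
&\phantom{:}=\bb\T\big(L+\diag(\bt\diamond(\sv+M\z))\big)^{-1}(M\bt\diamond\z)
\end{align*}
is convex, with $f(K\z)=M/n$ and $\nabla f(K\z)=-\frac Mn\,\bt\diamond\uu$. For feasible $\sv$ we have $(\bt\diamond\uu)\T\sv\le K/n=(\bt\diamond\uu)\T(K\z)$. Hence $f(\sv)\ge M/n$, which is the first inequality. The second follows by exchanging the roles of the leaders.
\end{proof}

For $K=1$ the relaxed value is $1/(M+1)$. Theorem~\ref{thmMain} therefore says that, in a reversible network and against a single link, $Q$ can secure this value with indivisible links.

\section{Numerical Example}\label{secEx}
Consider a path with uniform trust levels. Let $B_i=b_1+\cdots+b_i$, and let $m_i$ be the number of followers of $Q$ among the first $i$ agents. Resistances add along the path. Collecting the terms of \eqref{eqPsi} edge by edge gives
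$$\Psi(\cL)=\textrm{const}+\sum_{i=1}^{N-1}\frac{\big(m_i-(M+1)B_i+\frac12\big)^2}{w_{i,i+1}} .$$
So the rule places the followers at the quantiles of $\bb$ of orders $1/(M+1),\ldots,M/(M+1)$ whenever these are distinct agents. Minimizers of $\Psi$ can thus be viewed as an extension of quantiles to arbitrary undirected networks.

Take unit weights, $N=11$, $\bb=\1/11$ and $M=3$, and consider (C1) in the limit of infinite trust. The potential selects $\cL=\{3,6,9\}$. A best reply with one link is agent $2$, with share $2/11<1/4$. Here the left side of \eqref{eqId} is $-3/11$. On the right, only the follower at agent $3$ has a nonzero coefficient, equal to $1$, and $\Psi(\{3,6,9\})-\Psi(\{2,6,9\})=-6/11$, as the identity requires. A best reply with two links is $\{2,10\}$, with share $4/11$.

If $Q$ instead takes the three agents of highest information centrality, $\{5,6,7\}$, then the reply $\{4\}$ obtains $4/11$ and the reply $\{4,8\}$ obtains $8/11$. With that choice, $Q$ loses the majority to a competitor with fewer links.

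The commitment given by $\Psi$ need not be optimal for the network at hand. On a long path of the same kind it concedes about $1/(M+1)$ to one link, while followers near the positions $(2k-1)N/(2M)$, $k=1,\ldots,M$, concede about $1/(2M)$. The ratio of these two numbers is the factor in Theorem~\ref{thmAlg}(iii).

\appendix
\subsection{Known Results}\label{apKnown}

\begin{lem}\label{lemMA}\emph{(\cite[Lem.~1 and Thm.~2]{MaiAbed})}
Let Assumption~\ref{asGraph} hold, and let $\boldsymbol\gamma,\bt,\bb,\mathbf c$ be nonnegative nonzero vectors. For $\sv\ge\0$, the matrix $Y=L+\diag(\boldsymbol\gamma+\bt\diamond\sv)$ has a nonnegative inverse. The function $\sv\mapsto\bb\T Y^{-1}\mathbf c$ is convex, with gradient $-((Y\T)^{-1}\bb)\diamond\bt\diamond(Y^{-1}\mathbf c)$.
\end{lem}

In \cite{MaiAbed} the domain is $[0,1]^N$. Rescaling $\bt$ extends it to all $\sv\ge\0$.

\begin{lem}\label{lemVote}\emph{(\cite[Sec.~3]{Expo})}
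For every finite list of strict rankings of a finite set of candidates and every $M\ge1$, there is a set of at most $M$ candidates such that each other candidate is ranked above all of them in at most a fraction $4.911/M$ of the list.
\end{lem}

There are finitely many rankings and committees. So Lemma~\ref{lemVote} extends, by rational approximation, to any probability distribution on rankings.

\subsection{Proof of Theorem~\ref{thmSharp}}\label{apSharp}
Let $\kappa=\min\{1,K/(M+1)\}$. Theorem~\ref{thmMain} gives $Z^*\le\kappa$. For the converse, let $N>M$ and $\rho=N^2$. Take the path with $w_{i,i+1}=w_{i+1,i}=\rho^i$ for $1\le i<N$, and let $\bb=\1/N$ and $\ba=\bt=\rho^N\1$.

Fix any commitment. The agents outside it number at least $N-M$ and form at most $M+1$ maximal intervals. Let $T$ connect to the right endpoints of the $K$ longest intervals, or of all the intervals if there are fewer than $K$. This reply is allowed in both (C1) and (C2). The chosen intervals contain at least $\kappa(N-M)$ agents.

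Let the walker start in a chosen interval. An agent of this interval other than its right endpoint has no link, and the next jump from it goes to the right with probability at least $\rho/(\rho+1)$. At the right endpoint the total jump rate is at most $2\rho^{N-1}$, so the link of $T$ rings before the next jump with probability at least $\rho/(\rho+2)$. By Lemma~\ref{lemRace},
$$Z^*\ge\kappa\Big(1-\frac MN\Big)\Big(\frac{\rho}{\rho+2}\Big)^N .$$
The right side tends to $\kappa$ as $N\to\infty$. \hfill\qed

\subsection{Proof of Theorem~\ref{thmDir}}\label{apDir}
For the upper bound we may take $\ba=\bt$. Give each agent of $\cV_\beta$ one link. The walk is recurrent, so almost surely all these links ring, at distinct times. Apply Lemma~\ref{lemVote} to the resulting random ranking of $\cV_\beta$, and enlarge the committee to a set $\cL$ of size $M$. By Lemma~\ref{lemRace}, $Z(\{v\},\cL)\le4.911/M$ for all $v\notin\cL$.

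For the lower bound, let $n\ge2$ and $\eta=n^{-2}$. The agents are the pairs $(a,j)\in\mathbb Z_{M+1}\times\mathbb Z_n$, and those with first coordinate $a$ form \emph{ring} $a$. Agent $(a,j)$ gives weight $1$ to $(a,j+1)$ and weight $\eta$ to $(a+1,j)$. Let $\bb$ be uniform and $\ba=\bt=\1/\eta$.

Fix a commitment. Some ring $a$ has no link of $Q$ while ring $a+1$ has at most one. Indeed, if every empty ring were followed by a ring with at least two links, the $M+1$ rings would hold at least $M+1$ links. If $Q$ has a follower $(a+1,j)$, let $T$ connect to $(a+1,j-1)$. If not, let $T$ connect to any agent of ring $a+1$.

With probability $2/(M+1)$ the walker starts in ring $a$ or ring $a+1$. In either case it reaches ring $a+1$ before any link rings, and by rotational symmetry its first position there is uniform. With probability at least $1-1/n$, this position is not a follower of $Q$. At most $n-1$ steps along the ring then lead to the follower of $T$ without meeting another link, and each has probability $1/(1+\eta)$. There the link of $T$ rings before the next jump with probability $1/(1+\eta+\eta^2)$. Hence
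$$Z^*\ge\frac2{M+1}\Big(1-\frac1n\Big)(1+\eta+\eta^2)^{-n},$$
which tends to $2/(M+1)$ as $n\to\infty$. \hfill\qed

\begin{thebibliography}{99}
\bibitem{MaiAbed} V.~S. Mai and E.~H. Abed, ``Optimizing leader influence in networks through selection of direct followers,'' arXiv:1806.07070, 2018.
\bibitem{Yildiz} E.~Yildiz, A.~Ozdaglar, D.~Acemoglu, A.~Saberi, and A.~Scaglione, ``Binary opinion dynamics with stubborn agents,'' \emph{ACM Trans. Econ. Comput.}, vol.~1, no.~4, 2013.
\bibitem{Gionis} A.~Gionis, E.~Terzi, and P.~Tsaparas, ``Opinion maximization in social networks,'' in \emph{Proc. SIAM Int. Conf. Data Mining}, 2013.
\bibitem{Yi} Y.~Yi, T.~Castiglia, and S.~Patterson, ``Shifting opinions in a social network through leader selection,'' arXiv:1910.13009, 2019.
\bibitem{Boyd} Z.~M. Boyd, N.~Fraiman, J.~L. Marzuola, P.~J. Mucha, and B.~Osting, ``Targeting influence in a harmonic opinion model,'' arXiv:2407.00213, 2024.
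\bibitem{Elkind} E.~Elkind, J.~Lang, and A.~Saffidine, ``Condorcet winning sets,'' \emph{Soc. Choice Welf.}, vol.~44, 2015.
\bibitem{Six} M.~Charikar, A.~Lassota, P.~Ramakrishnan, A.~Vetta, and K.~Wang, ``Six candidates suffice to win a voter majority,'' arXiv:2411.03390, 2024.
\bibitem{Grabisch} M.~Grabisch, A.~Mandel, A.~Rusinowska, and E.~Tanimura, ``Strategic influence in social networks,'' \emph{Math. Oper. Res.}, vol.~43, no.~1, 2018.
\bibitem{Romero} G.~Romero Moreno, S.~Chakraborty, and M.~Brede, ``Shadowing and shielding: Effective heuristics for continuous influence maximisation in the voting dynamics,'' \emph{PLoS ONE}, vol.~16, no.~6, 2021.
\bibitem{Aziz} H.~Aziz, E.~Elkind, P.~Faliszewski, M.~Lackner, and P.~Skowron, ``The Condorcet principle for multiwinner elections: From shortlisting to proportionality,'' in \emph{Proc. IJCAI}, 2017.
\bibitem{Jiang} Z.~Jiang, K.~Munagala, and K.~Wang, ``Approximately stable committee selection,'' in \emph{Proc. ACM STOC}, 2020.
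\bibitem{Expo} M.~Charikar, P.~Ramakrishnan, and K.~Wang, ``An exposition of five candidates suffice for a majority,'' arXiv:2606.14666, 2026.
\bibitem{Song} H.~Song, T.~Nguyen, and Y.-S. Lin, ``A few good choices,'' arXiv:2506.22133, 2025.
\bibitem{Cheng} Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang, ``Group fairness in committee selection,'' \emph{ACM Trans. Econ. Comput.}, vol.~8, no.~4, 2020.
\bibitem{Pier} G.~Pierczy\'nski and P.~Skowron, ``Core-stable committees under restricted domains,'' in \emph{Proc. WINE}, 2022.
\bibitem{Saff} E.~B. Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{CDRS} D.~Coppersmith, P.~Doyle, P.~Raghavan, and M.~Snir, ``Random walks on weighted graphs and applications to on-line algorithms,'' \emph{J. ACM}, vol.~40, no.~3, 1993.
\bibitem{Klein} D.~J. Klein and M.~Randi\'c, ``Resistance distance,'' \emph{J. Math. Chem.}, vol.~12, 1993.
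\bibitem{CTW} D.~Coppersmith, P.~Tetali, and P.~Winkler, ``Collisions among random walks on a graph,'' \emph{SIAM J. Discrete Math.}, vol.~6, no.~3, 1993.
\bibitem{Levine} L.~Levine and Y.~Peres, ``Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile,'' \emph{Potential Anal.}, vol.~30, 2009.
\end{thebibliography}

\end{document}
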